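\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{conj}[thm]{Conjecture}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Binary Entropy Inequalities and the Real Roots of Entropy Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H$ be the binary entropy. Wakhare reduced the inequality $\alpha_kH(x^k)\ge x^{k-1}H(x)$ to the conjecture that certain polynomials $p_{k,r}$, indexed by integers $k>r\ge1$, have exactly two roots in $(0,1)$. Ho later proved the inequality by another route. We replace the reduction by an unconditional root count, valid for real exponents and for any number of entropy terms whose coefficients change sign once. For every real $k>1$ it yields all inequalities $\lambda H(x^k)\ge x^{k-1}H(x)+\mu x^k\log(1/x)$ on $[0,1]$. Each point of $(0,1)$ is the equality point of one of them, and Ho's theorem is the case $\mu=0$. We also show that the root conjecture fails for all but finitely many pairs $(k,r)$, which disproves an earlier conjecture of Yuster as well. As $k\to\infty$, the number of roots of $p_{k,r}$ in $(0,1)$ has minimum over $r$ asymptotic to $\sqrt{k/(2\log\log k)}$ and maximum over $r$ asymptotic to $\pi^{-1}\sqrt{k\log k}$.
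\end{abstract}
\maketitle

\section{Introduction}

Frankl's union-closed sets conjecture predicts that if a finite family of sets is closed under unions and has a nonempty member, then some element lies in at least half of its members. Gilmer \cite{Gilmer} used entropy to obtain the first constant fraction, and this was soon raised to $\frac{3-\sqrt5}{2}$ \cite{AHS,CL,Sawin}. See \cite{Jiang} for an account of later improvements.

The constant $\frac{3-\sqrt5}{2}$ comes from the case $k=2$ of an inequality for the binary entropy $H(x):=-x\log x-(1-x)\log(1-x)$. For real $k>1$, let $\alpha_k\in(0,1)$ solve $\alpha_k(1+\alpha_k)^{k-1}=1$. The inequality is
\begin{equation}\label{eq:main}
\alpha_kH(x^k)\ge x^{k-1}H(x),\qquad 0\le x\le1.
\end{equation}
Boppana \cite{Boppana} proved the case $k=2$ by counting the roots of a third derivative. Yuster \cite{Yuster} conjectured \eqref{eq:main} for integer $k$ and proved it for $k=3,4$ using the $(k+1)$-st derivative. Wakhare \cite{Wakhare} extended this approach to fractional exponents. For integers $k>r\ge1$ he set
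\begin{align*}
h_{k,d}(x)&:=\sum_{j=0}^{k-1}x^{dj}\sum_{i=0}^j\frac{(-1)^{j-i}}{i+1}\binom{di+k}{k}\binom{k}{j-i}\qquad(1\le d\le k),\\
p_{k,r}(x)&:=\alpha_{k/r}\,k(1-x^r)^kh_{k,k}(x)-r(1-x^k)^kh_{k,r}(x).
\end{align*}
Up to a constant, $p_{k,r}$ is the numerator of the $(k+1)$-st derivative of $\alpha_{k/r}H(x^k)-x^{k-r}H(x^r)$. We write $N_{k,r}$ for its number of roots in $(0,1)$, counted with multiplicity.

\begin{conj}[{\cite[Conjecture 2]{Wakhare}; for $r=1$, \cite[Conjecture 3.9]{Yuster}}]\label{conj}
For all integers $k>r\ge1$ we have $N_{k,r}=2$.
\end{conj}

Wakhare's reduction \cite[Theorem 3]{Wakhare} says that $N_{k,r}=2$ implies \eqref{eq:main} for the exponent $k/r$, so that Conjecture \ref{conj} implies it for every real exponent. Ho \cite{Ho} has since proved \eqref{eq:main} for all real $k>1$ by locating the critical point of $x^{k-1}H(x)/H(x^k)$. His argument does not address Conjecture \ref{conj}.

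Our first result gives the root count that the reduction was designed to deliver. It needs no hypothesis on $p_{k,r}$ and applies to a larger class of functions. The point is to replace the $(k+1)$-st derivative by an operator of order two.

\begin{thm}\label{thm:count}
Let $0<r_1<\dots<r_n=k$ and $\mu$ be real. Suppose that $c_1,\dots,c_q<0<c_{q+1},\dots,c_n$ for some $1\le q<n$, and put
\[
F(x):=\sum_{i=1}^nc_i\,x^{k-r_i}H(x^{r_i})+\mu x^k\log x .
\]
Counting multiplicity, $\left(x\frac{d}{dx}-k\right)^2F$ has at most one root in $(0,1)$, and $F$ has at most two. If $F$ has a double root in $(0,1)$, then $F$ is positive on the rest of $(0,1)$.
\end{thm}

This places \eqref{eq:main} inside a continuum of sharp inequalities. Let $K(x):=H(x)-\log x\log(1-x)$, which is positive on $(0,1)$ by an inequality of Tops\o e \cite{Topsoe}.

\begin{thm}\label{thm:family}
Let $k>1$ be real. For $0<\xi<1$ define
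\[
\lambda_\xi:=\frac{\xi^{k-1}K(\xi)}{K(\xi^k)},\qquad
\mu_\xi:=\frac{\log(1-\xi)}{\xi}-k\lambda_\xi\frac{\log(1-\xi^k)}{\xi^k}.
\]
Then $\xi\mapsto\lambda_\xi$ is a decreasing bijection from $(0,1)$ to $(1/k,1)$. For real $\lambda,\mu$, the inequality
\begin{equation}\label{eq:family}
\lambda H(x^k)\ge x^{k-1}H(x)+\mu x^k\log\frac1x
\end{equation}
holds on $[0,1]$ if and only if $\lambda\ge1/k$ and
\[
\mu\le\begin{cases}-\log k,&\lambda=1/k,\\ \mu_\xi,&\lambda=\lambda_\xi,\\ k\lambda-1,&\lambda\ge1.\end{cases}
\]
For $(\lambda,\mu)=(\lambda_\xi,\mu_\xi)$, equality holds exactly at $x=0,\xi,1$. The choice $\xi=\frac1{1+\alpha_k}$ gives $(\lambda_\xi,\mu_\xi)=(\alpha_k,0)$, which is \eqref{eq:main}.
\end{thm}

Thus \eqref{eq:main} is tight at one interior point. At any other interior point $x$, the member $\xi=x$ of the family gives a strictly better lower bound on $H(x^k)$.

The change of operator cannot be avoided, because Conjecture \ref{conj} is false. We show that $N_{12,11}\ge4$ and $N_{60,1}\ge4$, and we determine the growth of $N_{k,r}$.

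\begin{thm}\label{thm:asym}
Let $(k,r)$ run through a sequence of integer pairs with $k>r\ge1$ and $k\to\infty$. Put $\rho:=k/r$.
\begin{enumerate}
\item If $\rho\to\infty$, then $N_{k,r}\sim\sqrt{k/(2\log\log\rho)}$.
\item If $\rho$ stays in a compact subset of $(1,\infty)$, then $N_{k,r}$ lies between two positive constant multiples of $\sqrt k$.
\item If $\rho\to1$, then $N_{k,r}\sim\frac1\pi\sqrt{2k\log\Lambda}$, where $\Lambda:=\min\{\sqrt k,\frac1{\rho-1}\}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:minmax}
As $k\to\infty$,
\[
\min_{1\le r<k}N_{k,r}\sim\sqrt{\frac{k}{2\log\log k}},\qquad
\max_{1\le r<k}N_{k,r}\sim\frac{\sqrt{k\log k}}{\pi}.
\]
In particular, $N_{k,r}=2$ for only finitely many pairs $(k,r)$.
\end{cor}

So the reduction of \cite{Wakhare} applies to only finitely many exponents. For comparison, Yuster \cite{Yuster} observed the upper bound $2k+2$ when $r=1$. We do not find the constant in case (2), and we do not list the pairs with $N_{k,r}=2$.

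The main tool for Theorem \ref{thm:asym} is a partial fraction expansion of the iterated derivative. The cases $r=1$ and $r=k$ are in \cite{Wakhare}.

\begin{thm}\label{thm:partial}
For integers $k\ge r\ge1$, let $\beta_i:=\binom{k-r}{i}/\binom{k-1}{i}$. Then for $0<x<1$,
\[
\left(\frac{d}{dx}\right)^{k+1}x^{k-r}H(x^r)=-\frac{r\,(k-1)!}{x}\sum_{\omega^r=1}\sum_{i=0}^{k-r}\frac{\beta_i}{(1-\omega x)^{k-i}} .
\]
\end{thm}

The extra roots have a probabilistic explanation. After normalization, the $(k+1)$-st derivative of $H(x^k)$ is the probability that a negative binomial variable is divisible by $k$. This variable has mean $km$ and variance $km(m+1)$, where $m=\frac{x}{1-x}$. The probability rises and falls as $m$ passes through the integers, and it does not settle until $m$ is roughly $\sqrt k$.

Section \ref{sec:def} fixes notation. Section \ref{sec:second} proves Theorems \ref{thm:count} and \ref{thm:family}. Section \ref{sec:closed} proves Theorem \ref{thm:partial}, and Section \ref{sec:special} gives the two explicit counterexamples. Section \ref{sec:theta} approximates the derivative by theta functions, and Section \ref{sec:roots} proves Theorem \ref{thm:asym} and Corollary \ref{cor:minmax}.

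\section{Definitions}\label{sec:def}

\subsection{The normalized entropy}
The quotient $H(x)/x$ was used in \cite{CL,Yuster}. We write it in the variable $t=-\log x$, as in \cite[Section 8.2]{Jiang}:
\begin{equation}\label{eq:g}
g(t):=e^tH(e^{-t})=t-(e^t-1)\log(1-e^{-t})=t+1-\sum_{\ell\ge1}\frac{e^{-\ell t}}{\ell(\ell+1)} .
\end{equation}
It is continuous on $[0,\infty)$ with $g(0)=0$, and $g'(t)=-e^t\log(1-e^{-t})$. Define
\begin{equation}\label{eq:DG}
D(t):=-g''(t)=\sum_{\ell\ge1}\frac{\ell}{\ell+1}e^{-\ell t},\qquad
G(t):=g(t)-tg'(t)=e^tK(e^{-t}).
\end{equation}
As $t\to0$ we have $g(t)=t\log(1/t)+t+o(t)$ and $G(t)\sim t$. As $t\to\infty$ we have $g(t)\sim t$ and $G(t)\to1$. Since $G'=tD$, we also have $G(t)=\int_0^tsD(s)\,ds>0$.

\subsection{The derivative series}
For integers $k\ge d\ge1$ put
\[
S_d(x):=\sum_{\ell\ge0}\binom{k+d\ell}{k}\frac{x^{d\ell}}{\ell+1}.
\]
We use the following result of Wakhare \cite[Theorem 4]{Wakhare}: for $0<x<1$,
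\begin{equation}\label{eq:W}
\left(\frac{d}{dx}\right)^{k+1}x^{k-d}H(x^d)=-\frac{d\cdot k!}{x}S_d(x),\qquad S_d(x)=\frac{h_{k,d}(x)}{(1-x^d)^k}.
\end{equation}
For integers $k>r\ge1$ write
\[
\rho:=\frac kr,\qquad \eps:=\rho-1,\qquad A:=\rho\alpha_\rho,\qquad m:=\frac{x}{1-x},\qquad v:=\frac{m(m+1)}k .
\]
Both $m$ and $v$ increase from $0$ to $\infty$ with $x$, and $\sqrt{kv}-1\le m\le\sqrt{kv}$. By \eqref{eq:W}, we have $p_{k,r}=r(1-x^r)^k(1-x^k)^k(AS_k-S_r)$. Hence $N_{k,r}$ is the number of roots $m\in(0,\infty)$ of
\[
\Phi(m):=k(1-x)^k\bigl(AS_k(x)-S_r(x)\bigr).
\]
Let $X$ be the \textbf{negative binomial} variable with $\Pr[X=n]=\binom{n+k-1}{k-1}(1-x)^kx^n$. Since $\binom{k+k\ell}{k}\frac1{\ell+1}=\binom{k\ell+k-1}{k-1}$, we have
\begin{equation}\label{eq:NB}
(1-x)^kS_k(x)=\sum_{\ell\ge0}\Pr[X=k\ell].
\end{equation}

The constant $A$ is a continuous function of $\rho>1$, with
\begin{equation}\label{eq:A}
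A>1,\qquad A\sim\log\rho\quad(\rho\to\infty),\qquad A=1+(1-\log2)\eps+O(\eps^2)\quad(\eps\to0).
\end{equation}
The first two facts are in \cite[Section 7]{Wakhare}. The third follows from $\log\alpha_\rho=-\eps\log(1+\alpha_\rho)$. Consequently $A=O(\log k)$, and $A-1\ge c\min\{1,\eps\}$ for an absolute constant $c>0$.

\subsection{The theta function}
For real $m$ and $v>0$, Poisson summation gives two forms of the \textbf{theta function}:
\begin{equation}\label{eq:theta}
\vartheta(m,v):=\sum_{j\in\mathbb Z}e^{2\pi ijm-2\pi^2vj^2}=\frac1{\sqrt{2\pi v}}\sum_{\ell\in\mathbb Z}e^{-(m-\ell)^2/(2v)} .
\end{equation}
The first form shows that $\vartheta(m,v)\le\vartheta(0,v)$, that $\vartheta(0,v)$ is decreasing and at least $1$, and that $\vartheta(m,v)\to1$ uniformly in $m$ as $v\to\infty$. The second form gives
\begin{equation}\label{eq:thetabounds}
\vartheta(m,v)\ge\frac{e^{-1/(8v)}}{\sqrt{2\pi v}}\ \text{ for all }m,\qquad
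\vartheta(m,v)=O\!\left(\frac{e^{-1/(8v)}}{\sqrt v}\right)\ \text{ for }m\in\mathbb Z+\tfrac12,\ v\le1 .
\end{equation}
Increasing $v$ convolves $\vartheta(\cdot,v)$ with a Gaussian probability density, so $\min_m\vartheta(m,v)$ is nondecreasing in $v$.

\section{Second derivatives}\label{sec:second}

Both theorems of this section rest on the strict concavity of $\log D(t)$ as a function of $\log t$.

\begin{lem}\label{lem:y}
The function $y(t):=-tD'(t)/D(t)$ satisfies $y'(t)>0$ for all $t>0$.
\end{lem}
\begin{proof}
The series \eqref{eq:DG} shows that $-D'\ge D$, so $y(t)\ge t$. It also gives
\[
D-D'=\sum_{\ell\ge1}\ell e^{-\ell t}=\frac1{4\sinh^2(t/2)},\qquad\text{so}\qquad y+t=\frac{t}{4D\sinh^2(t/2)} .
\]
Put $C(t):=t\coth(t/2)$, and note that $C'(t)=\frac{\sinh t-t}{2\sinh^2(t/2)}>0$. Logarithmic differentiation of the formula for $y+t$ gives the Riccati equation
\[
ty'=(y+t)(y+1-C)-t .
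\]
At a point where $y'=0$ we therefore have $y+1-C=\frac t{y+t}$. Differentiating once more at such a point gives
\[
ty''=\frac{t}{y+t}-(y+t)C'-1<0 .
\]
Suppose that $y'(t_0)\le0$. Then $y'<0$ immediately to the right of $t_0$. Since $y(t)\ge t$, the derivative cannot stay negative, so it has a first zero $t_1>t_0$. There $y''(t_1)\ge0$, which is a contradiction.
\end{proof}

For $0<a<b$, it follows that
\begin{equation}\label{eq:ratio}
\frac{d}{dt}\log\frac{D(at)}{D(bt)}=\frac{y(bt)-y(at)}{t}>0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:count}]
With $x=e^{-t}$, put
\[
f(t):=x^{-k}F(x)=\sum_ic_i\,g(r_it)-\mu t .
\]
Then $f(0)=0$ and $f''(t)=x^{-k}\left(x\frac d{dx}-k\right)^2F(x)$. We have
\[
\frac{f''(t)}{D(r_qt)}=\sum_{i\le q}|c_i|r_i^2\frac{D(r_it)}{D(r_qt)}-\sum_{i>q}c_ir_i^2\frac{D(r_it)}{D(r_qt)} .
\]
By \eqref{eq:ratio}, the right side has a strictly positive derivative. So $f''$ has at most one root in $(0,\infty)$. Such a root is simple, and $f''$ passes from negative to positive there.

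If $f$ had three roots in $(0,\infty)$, counting multiplicity, then together with $f(0)=0$ Rolle's theorem would give two roots of $f''$. Hence $f$ has at most two.

Suppose finally that $f(\tau)=f'(\tau)=0$ with $\tau>0$. By Rolle's theorem, $f''$ has a root $\sigma\in(0,\tau)$. The function $f$ is strictly convex on $[\sigma,\infty)$, so it is positive there except at $\tau$. It is concave on $[0,\sigma]$ with $f(0)=0<f(\sigma)$, so it is positive on $(0,\sigma]$ as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:family}]
Both sides of \eqref{eq:family} vanish at $x=0,1$. For $x=e^{-t}\in(0,1)$ it reads
\[
f(t):=\lambda g(kt)-g(t)-\mu t\ge0 .
\]
Let $\xi=e^{-\tau}$. By \eqref{eq:DG} and the formula for $g'$,
\[
\lambda_\xi=\frac{G(\tau)}{G(k\tau)}=\frac{\int_0^\tau sD(s)\,ds}{\int_0^\tau k^2sD(ks)\,ds},\qquad
\mu_\xi=k\lambda_\xi g'(k\tau)-g'(\tau).
\]
The ratio of the two integrands is strictly increasing by \eqref{eq:ratio}, so $\lambda_\xi$ is strictly increasing in $\tau$. Its limits at $\tau=0$ and $\tau=\infty$ are $1/k$ and $1$. This proves the first assertion.

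Take $(\lambda,\mu)=(\lambda_\xi,\mu_\xi)$. Then $f'(\tau)=0$ and $f(\tau)-\tau f'(\tau)=\lambda G(k\tau)-G(\tau)=0$, so $\tau$ is a double root. Theorem \ref{thm:count} gives \eqref{eq:family} with the stated equality cases. Equality at $\xi$ shows that $\mu_\xi$ cannot be increased.

For the remaining values of $\lambda$, note that \eqref{eq:family} says $\mu\le\inf_{t>0}Q(t)$, where
\[
Q(t):=\frac{\lambda g(kt)-g(t)}t,\qquad Q'(t)=\frac{G(t)-\lambda G(kt)}{t^2}.
\]
If $\lambda\ge1$, then $Q$ is decreasing and tends to $k\lambda-1$. If $\lambda\le1/k$, then $Q$ is increasing, and as $t\to0$,
\[
Q(t)=(k\lambda-1)\bigl(1+\log(1/t)\bigr)-k\lambda\log k+o(1).
\]
The infimum is therefore $-\log k$ for $\lambda=1/k$, and $-\infty$ for $\lambda<1/k$.

Finally let $\xi=\frac1{1+\alpha_k}$, so that $\xi^k=1-\xi$. We use the symmetry $K(x)=K(1-x)$, much as Ho \cite{Ho} uses the symmetry of $\log x\log(1-x)/H(x)$. It gives $\lambda_\xi=\xi^{k-1}=\alpha_k$. Then
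\[
\mu_\xi=\frac{k\log\xi}{\xi}-k\xi^{k-1}\frac{\log\xi}{\xi^k}=0. \qedhere
\]
\end{proof}

\section{Entropy derivative closed forms}\label{sec:closed}

\begin{proof}[Proof of Theorem \ref{thm:partial}]
Fix an integer $n\ge0$. For $0\le i\le k-r$ let
\[
u_i:=\beta_i\,\frac{n+k-i}{n+r}\binom{n+k-i-1}{k-i-1},
\]
and put $u_{k-r+1}:=0$. For $i<k-r$ we have $\beta_{i+1}(k-1-i)=\beta_i(k-r-i)$. Therefore, for $0\le i\le k-r$,
\[
u_{i+1}=\beta_i\,\frac{k-r-i}{n+r}\binom{n+k-i-1}{k-i-1},\qquad u_i-u_{i+1}=\beta_i\binom{n+k-i-1}{k-i-1}.
\]
The differences telescope to $u_0=\frac{k}{n+r}\binom{n+k}{k}$. Multiplying by $z^n$ and summing over $n$ gives
\[
k\sum_{n\ge0}\binom{n+k}{k}\frac{z^n}{n+r}=\sum_{i=0}^{k-r}\frac{\beta_i}{(1-z)^{k-i}},\qquad|z|<1 .
\]
Put $z=\omega x$ and sum over the $r$-th roots of unity. Only the terms $n=r\ell$ survive, and the left side becomes $kS_r(x)$. Now apply \eqref{eq:W}.
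\end{proof}

We record the resulting formula for $\Phi$. For real $s$ and $d\in\{k,r\}$ put
\begin{gather*}
\varphi(s):=\frac{1-x}{1-xe^{2\pi is/k}}=\frac1{1+m(1-e^{2\pi is/k})},\qquad\psi(s):=\varphi(s)^k,\\
J_d:=\{jk/d:\ j\in\mathbb Z,\ -d/2<j\le d/2\},\qquad T_d:=\sum_{s\in J_d}\psi(s).
\end{gather*}
The points of $J_d$ lie in $(-k/2,k/2]$ and are at least $1$ apart. The expansions of $kS_k$ and $kS_r$ just proved give
\begin{equation}\label{eq:Phi}
\Phi=AT_k-T_r-\sum_{i=1}^{k-r}\frac{\beta_i}{(m+1)^i}\sum_{s\in J_r}\varphi(s)^{k-i}.
\end{equation}
In particular $\Phi\to A-1>0$ as $m\to\infty$. Also $\Phi(0)=k(A-1)>0$.

\section{Special cases}\label{sec:special}

By the last two remarks, $N_{k,r}\ge4$ as soon as $\Phi$ has signs $-,+,-$ at three increasing points. Two examples can be checked by hand. They are not used in the proof of Theorem \ref{thm:asym}.

The coefficient of $x^{d\ell}$ in $S_d$ equals $\frac d{k!}\prod_{1\le j\le k,\,j\ne d}(d\ell+j)$, which is log-concave in $\ell$. So the ratio of consecutive terms of $S_d(x)$ is nonincreasing. If $t_4>t_5$ are the terms with $\ell=4,5$, then the terms with $\ell>5$ sum to at most $t_5^2/(t_4-t_5)$. All bounds below come from the first six terms and this tail estimate.

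\begin{lem}
We have $N_{12,11}\ge4$ and $N_{60,1}\ge4$.
\end{lem}
\begin{proof}
For $(k,r)=(12,11)$, the equation $\alpha_\rho^{11}(1+\alpha_\rho)=1$ gives $0.941<\alpha_\rho<0.942$. Hence $1.026<A<1.028$. The series lie in the following intervals.
\[
\begin{array}{c|ccc}
x&1/2&3/5&2/3\\\hline
S_{12}(x)&(356,357)&(5105,5110)&(44230,44250)\\
S_{11}(x)&(375,376)&(5220,5225)&(45550,45590)\\
\text{sign of }AS_{12}-S_{11}&-&+&-
\end{array}
\]

For $(k,r)=(60,1)$ we have $0.05<\alpha_{60}<0.052$, so $3<A<3.12$. All $\beta_i$ equal $1$, and thus
\[
\Phi=AT_{60}-\frac{1-(1-x)^{60}}x,\qquad T_{60}=60(1-x)^{60}S_{60}(x).
\]
One finds $T_{60}<0.001$ at $x=1/4$, then $T_{60}>2.1$ at $x=1/2$, and $T_{60}<0.43$ at $x=3/5$. The signs of $\Phi$ are again $-,+,-$.
\end{proof}

\section{Theta function approximation}\label{sec:theta}

From now on $k$ is sufficiently large and $L:=\log k$. All implied constants in this section are absolute. Put $\gamma:=\frac{k-r}{k-1}$, so that $1/k<\gamma\le\min\{1,\eps\}$.

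\begin{lem}\label{lem:basic}
Suppose that $v\ge1/L$.
\begin{enumerate}
\item[(a)] We have $|\varphi(s)|\le1$. If $|s|\le k/2$ and $vs^2\ge L$, then $|\varphi(s)|^{k-3}=O(k^{-8})$. This applies in particular when $L\le|s|\le k/2$.
\item[(b)] We have $\Phi=AT_k-T_r+O(\gamma k^{-1/3})$.
\item[(c)] If $v\le L$ and $|s|\le2L$, then $\chi(s):=e^{-2\pi ims}\psi(s)$ satisfies
\[
\chi(s)=e^{-2\pi^2vs^2}\bigl(1+O(k^{-1/3})\bigr),\qquad\chi'(s)=O\bigl(v|s|e^{-2\pi^2vs^2}\bigr).
\]
\end{enumerate}
\end{lem}
\begin{proof}
We have $|\varphi(s)|^{-2}=1+4kv\sin^2(\pi s/k)$, which is at least $1+16vs^2/k$ for $|s|\le k/2$. Since $(1+16L/k)^{-(k-3)/2}=O(k^{-8})$, this proves (a).

For (b) we bound the double sum in \eqref{eq:Phi}. The $\beta_i$ are nonincreasing, so $\beta_i\le\beta_1=\gamma$ for $i\ge1$. Also $(m+1)^{-1}\le\sqrt{L/k}$. By (a), the inner sum is $O(L)$ for $i\le3$, and it has modulus at most $k$ for every $i$. The total is $O(\gamma L^{3/2}k^{-1/2}+\gamma L^2k^{-1})$.

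For (c), direct differentiation gives
\[
\frac{\chi'(s)}{\chi(s)}=2\pi ikv\,(e^{2\pi is/k}-1)\varphi(s)=-4\pi^2vs\left(1+O\!\left(\frac{(m+1)|s|}{k}\right)\right).
\]
Here $(m+1)|s|/k=O(L^{3/2}k^{-1/2})$. Integrating from $\chi(0)=1$ gives $\log\chi(s)=-2\pi^2vs^2+O(L^{9/2}k^{-1/2})$, and both estimates follow.
\end{proof}

\begin{lem}\label{lem:theta}
If $v\ge L$, then $\Phi\ge k^{-2}$. If $1/L\le v\le L$, then
\[
\Phi=A\,\vartheta(m,v)-\vartheta(\rho m,\rho^2v)+O(k^{-1/4}).
\]
\end{lem}
\begin{proof}
If $v\ge L$, then Lemma \ref{lem:basic}(a) applies to every nonzero point of $J_k$ and $J_r$. So both $T_k$ and $T_r$ are $1+O(k^{-7})$. By Lemma \ref{lem:basic}(b) and the bound $A-1\ge c\gamma$, we get $\Phi\ge c\gamma/2\ge k^{-2}$.

Now let $1/L\le v\le L$. The terms of $T_d$ with $|s|>L$ contribute $O(k^{-7})$. So do the corresponding terms $e^{2\pi ims-2\pi^2vs^2}$, $s\in\frac kd\mathbb Z$, of the theta series, because $vs^2\ge|s|$ for these $s$. Apply Lemma \ref{lem:basic}(c) to the remaining $O(L)$ terms. This gives $T_k=\vartheta(m,v)+O(Lk^{-1/3})$ and $T_r=\vartheta(\rho m,\rho^2v)+O(Lk^{-1/3})$. Since $A=O(L)$, the result follows from Lemma \ref{lem:basic}(b).
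\end{proof}

When $\rho$ is near $1$ the two theta functions almost cancel, and we need an error term that shrinks with $\eps$.

\begin{lem}\label{lem:near}
Suppose that $\eps\le1$ and $1\le v\le L$, and put $\delta:=k^{-1/3}+e^{-v}$. Then
\[
\Phi=A-1+4e^{-2\pi^2v}\sin(\pi\eps m)\Bigl(\sin\bigl(\pi(2+\eps)m\bigr)+O(\delta)\Bigr)+O(\eps\delta).
\]
\end{lem}
\begin{proof}
We have $A-1=O(\eps)$, and $T_k=1+O(\delta)$ by Lemma \ref{lem:basic}(a,c). So Lemma \ref{lem:basic}(b) gives
\[
\Phi=A-1+\sum_{1\le|j|\le L}\bigl(\psi(j)-\psi(\rho j)\bigr)+O(\eps\delta).
\]
The discarded terms with $|j|>L$ are absorbed into the error because $\eps>1/k$. Write
\[
\psi(j)-\psi(\rho j)=\psi(j)\bigl(1-e^{2\pi ij\eps m}\bigr)+e^{2\pi i\rho jm}\bigl(\chi(j)-\chi(\rho j)\bigr).
\]
By the bound on $\chi'$, the second summand is $O(\eps vj^2e^{-2\pi^2vj^2})$. Its sum over $j$ is $O(\eps e^{-v})$.

For the first summand we use $1-e^{2\pi ij\eps m}=-2ie^{\pi ij\eps m}\sin(\pi j\eps m)$. The conjugate terms $j=\pm1$ together give
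\[
4e^{-2\pi^2v}\sin(\pi\eps m)\Bigl(\sin\bigl(\pi(2+\eps)m\bigr)+O(k^{-1/3})\Bigr).
\]
Since $|\sin(\pi j\eps m)|\le|j|\,|\sin(\pi\eps m)|$, the terms with $|j|\ge2$ give $O(|\sin(\pi\eps m)|e^{-8\pi^2v})$.
\end{proof}

\section{Real root asymptotics}\label{sec:roots}

Lower bounds for $N_{k,r}$ will come from sign changes of $\Phi$. For upper bounds we use Descartes' rule for power series \cite[Part V, Chapter 1]{PS}: a nonzero real power series that converges for $|z|<1$ has at most as many roots in $(0,1)$, counting multiplicity, as its coefficients have sign changes. The coefficients of $AS_k-S_r$ may change sign infinitely often, so we follow Laguerre's classical device of passing to partial sums.

\begin{lem}\label{lem:upper}
If $m_0\ge1$ and $\Phi(m)\ge k^{-2}$ for all $m\ge m_0$, then
\[
N_{k,r}\le2(1+3k^{-1/4})m_0+2 .
\]
\end{lem}
\begin{proof}
Let $x_0=\frac{m_0}{1+m_0}$, and let $X$ be the negative binomial variable at $x=x_0$. Write
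\[
k(1-x_0)^k\bigl(AS_k(x_0z)-S_r(x_0z)\bigr)=\sum_{n\ge0}b_nz^n,\qquad B_n:=b_0+\dots+b_n .
\]
Then $N_{k,r}$ is the number of roots in $(0,1)$ of this series, and hence of $\sum_nB_nz^n=(1-z)^{-1}\sum_nb_nz^n$. We have $B_0>0$. The coefficient $b_n$ can be positive only when $k\mid n$, and $b_n\le kA\Pr[X=n]$ by \eqref{eq:NB}. Therefore
\[
B_n=\Phi(m_0)-\sum_{j>n}b_j\ge k^{-2}-kA\Pr[X>n].
\]

Put $\kappa:=k^{-1/4}$, $n_0:=(1+3\kappa)km_0$ and $w:=1+\kappa/m_0$. Then $\mathbb E\,w^X=(1-\kappa)^{-k}$ and $\log w\ge\frac{\kappa}{m_0}(1-\frac\kappa2)$. Markov's inequality gives
\[
\Pr[X\ge n_0]\le\exp\Bigl(k\bigl[\kappa+\kappa^2-\kappa(1+3\kappa)(1-\tfrac\kappa2)\bigr]\Bigr)\le e^{-\sqrt k}.
\]
So $B_n>0$ for all $n\ge n_0$.

Each change of $(B_n)$ from negative to positive requires a strict increase $B_n>B_{n-1}$ with $1\le n<n_0+1$, and such an $n$ is a multiple of $k$. There are therefore at most $n_0/k+1$ changes of this kind. The sequence starts and ends positive, so it has at most $2n_0/k+2$ sign changes in all. Descartes' rule finishes the proof.
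\end{proof}

We will use this together with the first assertion of Lemma \ref{lem:theta}, in the following form. If $1/L\le v_0\le L$ and $\Phi\ge k^{-2}$ whenever $v_0\le v\le L$, then
\begin{equation}\label{eq:upper}
N_{k,r}\le(2+o(1))\sqrt{kv_0}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:asym}]
Fix $0<\eta<1/2$. Implied constants may now depend on $\eta$.

\emph{Case (1).} Put $v_*:=\frac1{8\log A}$. By \eqref{eq:A} we have $v_*\sim\frac1{8\log\log\rho}$. So $v_*\to0$, while $\rho^2v_*\to\infty$ and $Lv_*\to\infty$. Lemma \ref{lem:theta} then gives
\[
\Phi=A\,\vartheta(m,v)-1+o(1)\qquad\text{uniformly for }\eta v_*\le v\le L .
\]
For $v\ge(1+\eta)v_*$, the monotonicity of $\min_m\vartheta$ and \eqref{eq:thetabounds} give $\vartheta(m,v)\ge A^{-1/(1+\eta)}$. Hence $\Phi\ge1$ for $(1+\eta)v_*\le v\le L$, and \eqref{eq:upper} yields
\[
N_{k,r}\le(2+o(1))\sqrt{(1+\eta)kv_*}.
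\]

Now let $\eta v_*\le v\le(1-\eta)v_*$. If $m$ is an integer, then $\vartheta(m,v)\ge1$, so $\Phi>0$. If $m\in\mathbb Z+\frac12$, then \eqref{eq:thetabounds} gives
\[
A\,\vartheta(m,v)=O\bigl(\sqrt{\log A}\;A^{1-1/(1-\eta)}\bigr)=o(1),
\]
so $\Phi<0$. These values of $v$ correspond to an interval of $m$ of length $(\sqrt{1-\eta}-\sqrt\eta)\sqrt{kv_*}+O(1)$, on which $\Phi$ changes sign between every two consecutive points of $\frac12\mathbb Z$. Letting $\eta\to0$ in the two bounds gives
\[
N_{k,r}\sim2\sqrt{kv_*}\sim\sqrt{k/(2\log\log\rho)}.
\]

\emph{Case (2).} Here $A$ and $\rho$ are bounded above and bounded away from $1$, and constants may depend on these bounds. For a sufficiently large constant $v_1$, Lemma \ref{lem:theta} gives $\Phi\ge(A-1)/2$ on $v_1\le v\le L$. So $N_{k,r}=O(\sqrt k)$ by \eqref{eq:upper}.

Next let $v_0\le v\le2v_0$ for a small constant $v_0>0$. If $m$ is an integer, then
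\[
\vartheta(\rho m,\rho^2v)\le\vartheta(0,\rho^2v)\le\vartheta(0,v)=\vartheta(m,v),
\]
so $\Phi\ge A-1-o(1)>0$. If $m\in\mathbb Z+\frac12$, then \eqref{eq:thetabounds} gives
\[
\frac{A\,\vartheta(m,v)}{\vartheta(\rho m,\rho^2v)}=O\!\left(\exp\Bigl(-\frac{1-\rho^{-2}}{8v}\Bigr)\right),
\]
which is at most $1/2$ once $v_0$ is small enough. With $v_0$ now fixed, the denominator is bounded below by a positive constant, so $\Phi<0$. This produces at least $2(\sqrt2-1)\sqrt{kv_0}-O(1)$ roots.

\emph{Case (3).} Here $\Lambda\to\infty$. Put $v_*:=\frac{\log\Lambda}{2\pi^2}\le\frac L{4\pi^2}$. By Lemma \ref{lem:near} and \eqref{eq:A}, uniformly for $\eta v_*\le v\le L$,
\begin{equation}\label{eq:beats}
\Phi=(1-\log2+o(1))\eps+4e^{-2\pi^2v}\sin(\pi\eps m)\Bigl(\sin\bigl(\pi(2+\eps)m\bigr)+o(1)\Bigr).
\end{equation}
In this range $|\sin(\pi\eps m)|\le\min\{1,\pi\eps\sqrt{kv}\}\le\pi\eps\Lambda\sqrt v$. For $v\ge(1+\eta)v_*$ we have $\Lambda\sqrt v\,e^{-2\pi^2v}=o(1)$, so $\Phi\ge\eps/4\ge k^{-2}$. With $M:=\sqrt{kv_*}$, the bound \eqref{eq:upper} gives
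\[
N_{k,r}\le(2+o(1))\sqrt{1+\eta}\,M.
\]

For the lower bound, let $I\subset[0,M]$ be the interval of $m$ on which $\eta v_*\le v\le(1-\eta)v_*$. Put
\[
m_n:=\frac{n+1/2}{2+\eps},\qquad\Delta:=\Lambda^{1-\eta/2}.
\]
Call an integer $n$ \emph{good} if $[m_n,m_{n+1}]$ lies in $I$ and has distance at least $\Delta$ from $\eps^{-1}\mathbb Z$. On such an interval $\sin(\pi\eps m)$ has constant sign, and
\[
e^{-2\pi^2v}|\sin(\pi\eps m)|\ge\Lambda^{-(1-\eta)}\cdot2\eps\Delta=2\eps\Lambda^{\eta/2}.
\]
Since $\sin(\pi(2+\eps)m_n)=(-1)^n$, the second term of \eqref{eq:beats} dominates at both endpoints and has opposite signs there. So each good $n$ gives a root in $(m_n,m_{n+1})$.

The number of intervals $[m_n,m_{n+1}]$ inside $I$ is $(2+o(1))(\sqrt{1-\eta}-\sqrt\eta)M$. Because $\eps\Lambda\le1$ and $\Lambda\le M$, the number of these that are not good is
\[
O\bigl((\eps M+1)\Delta\bigr)=O(M\Lambda^{-\eta/2})=o(M).
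\]
Letting $\eta\to0$ gives $N_{k,r}\sim2M=\frac1\pi\sqrt{2k\log\Lambda}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minmax}]
Every sequence of pairs with $k\to\infty$ has a subsequence in one of the three cases of Theorem \ref{thm:asym}. Since $\rho\le k$ and $\Lambda\le\sqrt k$, each case gives
\[
(1-o(1))\sqrt{\frac k{2\log\log k}}\le N_{k,r}\le(1+o(1))\frac{\sqrt{k\log k}}\pi .
\]
These bounds therefore hold uniformly in $r$. The first is attained at $r=1$, where $\rho=k$. The second is attained at $r=k-1$, where $\Lambda=\sqrt k$.
\end{proof}

\end{document}
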